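# The Limits of Submodular Maximization via Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone submodular maximization over a matroid when the objective is within a factor $\kappa$ of a polynomial of degree $d$, the property behind the Taylor series method of Özcan, Moharrer and Ioannidis [1]. For accurate approximations, $1<\kappa\le 1+1/d$, we show that the best ratio attainable with polynomially many queries is
$$1-\frac1e+\Theta\Big(\frac{(\log\log d)^2}{d^2}\Big).$$
The hardness comes from a new multi-scale example. For large $\kappa$ we also find the leading constant: the best ratio is $1-1/e+(1+O(1/\kappa))/(2e\kappa d^2)$.

## 1 Introduction.

Many submodular objectives in summarization, influence maximization and facility location are close to polynomials of low degree. Özcan et al. [1] exploit this by replacing the objective with a Taylor polynomial, whose multilinear relaxation needs no sampling. As the polynomial becomes more accurate, their guarantee approaches the $1-1/e$ ratio of continuous greedy [2].

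That ratio is optimal for general monotone submodular functions. The objectives to which the method applies efficiently are special, however, because they have low-degree approximations. We determine how far the ratio can be improved on this class, by any algorithm with oracle access to the objective.

Our contributions are as follows:

- We construct objectives that are arbitrarily close to polynomials of degree $d$, on which exceeding $1-1/e$ by $C(\log\log d)^2/d^2$ takes exponentially many queries.
- We give an algorithm that matches this bound up to the constant $C$.
- For every fixed $\kappa>1$ we show that the attainable gain over $1-1/e$ is $\Theta(1/d^2)$, with a sharp constant as $\kappa$ grows.
- We prove NP-hardness results for the case in which the polynomial is part of the input.

Sections 2 and 3 cover related work and background, and Sec. 4 defines polynomial estimators. We state our results in Sec. 5, give examples in Sec. 6, and conclude in Sec. 7. Proofs are in the appendices.

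## 2 Related Work.

**Beyond $1-1/e$.** Curvature $c$ permits the ratio $1-c/e$ [3], but even quadratic objectives can have curvature 1. Coverage functions in which each item lies in at most $d$ sets admit $1-(1-1/d)^d=1-1/e+\Theta(1/d)$ [4]. Du [5] obtains the same ratio for monotone sums of nonnegative submodular functions of $d$ variables each. Our results show that this rate does not extend from bounded arity to bounded degree. We know of no earlier guarantee above $1-1/e$ for all objectives of bounded degree.

**Hardness.** Our query bounds use Vondrák's symmetry gap method [6]. Its basic instance, the OR of $q$ variables, gives hardness $1-(1-1/q)^q$; see also Filmus, Schwartz and Smal [7]. Combined with the polynomial approximations of OR in [8, 9], that instance limits the gain to $O(\log d/d^2)$ when $\kappa=1+1/d$. Our example replaces $\log d$ by $(\log\log d)^2$. Its use of cheap tests to decide when to run expensive ones is inspired by quantum search on bounded-error inputs [10].

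**Auxiliary Gradients.** Our algorithm follows a vector field other than the gradient, as in non-oblivious local search [11] and boosted gradient ascent [12]. The field uses the damping of measured continuous greedy [13].

**Connection to Other Works.** Our starting point is [1], where polynomial structure is used to reduce running time. We ask what the same structure implies for the approximation ratio.

## 3 Technical Preliminaries.

### 3.1 Submodularity and Matroids.

Let $V=\{1,\dots,N\}$, and identify sets with their indicator vectors. We maximize a monotone submodular function $f$ with $f(\emptyset)=0$ over a matroid $\mathcal M$, whose polytope is $P(\mathcal M)$. Both are accessed through oracles. We write $O$ for an optimal set, $\mathbf o=\mathbf 1_O$, and $w_i=f(\{i\})$. Operations on vectors are coordinatewise.

### 3.2 Multilinear Relaxation.

Let $G(\mathbf y)=\mathbb E_{\mathbf x\sim\mathbf y}[f(\mathbf x)]$, where the $x_i$ are independent Bernoulli variables with means $y_i$. Pipage rounding turns $\mathbf y\in P(\mathcal M)$ into an independent set of expected value at least $G(\mathbf y)$ [2].

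We use the following standard facts [2, 6]. For every set $S$, the function $G(\mathbf z\vee \mathbf 1_S)-G(\mathbf z)$ is nonincreasing in $\mathbf z$ and lies in $[0,f(S)]$. Moreover,
$$\sum_{i\in S}(1-z_i)\,\partial_iG(\mathbf z)\ge G(\mathbf z\vee\mathbf 1_S)-G(\mathbf z),\tag{1}$$
$$G(\mathbf z\vee\mathbf 1_S)-f(S)\le\lambda\big(G(\mathbf y\vee\mathbf 1_S)-f(S)\big)\quad\text{if }\mathbf z\le\lambda\mathbf y,\ \lambda\ge1,\tag{2}$$
$$G(\mathbf z\vee\mathbf 1_S)\ge\int_0^1 f\big(S\cup\{i:z_i\ge\tau\}\big)\,d\tau.\tag{3}$$

## 4 Polynomial Estimators.

A *$(d,\kappa)$-estimator* of $f$ is a polynomial $\hat f$ of degree at most $d$ with
$$f\le\hat f\le\kappa f\quad\text{on }\{0,1\}^N.$$
As in [1], we may take $\hat f$ to be multilinear. Taking expectations then gives $G\le\hat f\le\kappa G$ on all of $[0,1]^N$.

An estimator limits how quickly $f$ can saturate. The argument is that of Nisan and Szegedy [8]. The polynomial $t\mapsto\hat f(t\mathbf 1_S)$ maps $[0,1]$ into $[0,\kappa f(S)]$, and its derivative at 0 is at least $\sum_{i\in S}w_i$. Markov's inequality for polynomials therefore yields
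$$\sum_{i\in S}w_i\le\Delta f(S)\quad\text{for all }S,\tag{4}$$
with $\Delta=\kappa d^2$.

## 5 Main Results.

### 5.1 Motivation and Intuition.

Suppose no algorithm gains more than $\eta$ over $1-1/e$. Then the fractional solutions it finds have small coordinates. Scaling such a solution by $t$ leaves about an $e^{-t}$ fraction of the optimum uncovered, for $t$ up to roughly $\log(1/\eta)$. This range has $K\approx\log\log(1/\eta)$ dyadic scales. We show that a polynomial pays degree about $1/\sqrt\eta$ for the decay at each scale, and that these costs add. Hence $\eta\gtrsim K^2/d^2$.

The OR function is far from meeting this bound. Our example gives each scale its own class of elements. Classes for later scales hide the optimum less well, but carry proportionally less of its value.

### 5.2 Assumptions.

**Assumption 1.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

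**Assumption 2.** *The function $f$ has a $(d,\kappa)$-estimator.*

Let $\rho(d,\kappa)$ be the supremum of the expected approximation ratios that randomized algorithms with polynomially many queries attain under these assumptions. The algorithm knows $d$ and $\kappa$, but is not given the estimator.

### 5.3 The Optimal Ratio.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all large $d$ and all $1<\kappa\le1+1/d$,*
$$c\,\frac{(\log\log d)^2}{d^2}\le\rho(d,\kappa)-\Big(1-\frac1e\Big)\le C\,\frac{(\log\log d)^2}{d^2}.$$
*The hardness holds on partition matroids, against algorithms making $2^{o(N)}$ queries.*

The hardness is proved in Apps. A–C, and the algorithmic bound in App. D. For coarser estimators the doubly logarithmic factor disappears, as we prove in App. E.

**Theorem 5.2.** *For all $d,\kappa\ge1$,*
$$\rho(d,\kappa)\ge1-\frac1e+\frac1{2e\kappa d^2}.$$
*More generally, Assumption 1 and (4) permit the ratio $1-1/e+1/(2e\Delta)-\varepsilon$ for every $\varepsilon>0$. If $(\kappa-1)d^2>1$, then*
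$$\rho(d,\kappa)\le1-\frac1e+\frac1{2e((\kappa-1)d^2-1)}.$$

A query bound cannot hold at $\kappa=1$, since $f$ can then be interpolated from $N^{O(d)}$ values. For explicit inputs, App. F proves computational bounds instead.

**Theorem 5.3.** *There is an absolute constant $C$ such that the following ratios are NP-hard to attain over partition matroids.*

1. *The ratio $1-1/e+C/((\kappa-1)d^2)$, for fixed $\kappa>1$ and large $d$, when $f$ and a $(d,\kappa)$-estimator are given explicitly.*
2. *The ratio $1-1/e+C\log d/d^2$, for large $d$, when $f$ is a nonnegative combination of explicit monotone submodular polynomials $g_j:\{0,1\}^N\to[0,1]$ of degree at most $d$. The same holds with $\log(1+g_j)$ in place of $g_j$.*

### 5.4 Time Complexity.

Both algorithmic bounds use Alg. 1, with vector fields $\mathbf U$ defined in Apps. D and E. It comes within $\varepsilon$ of the stated ratios after $n=O(N^2/\varepsilon^2)$ iterations. Each iteration makes $O(N)$ value queries and one Euclidean projection onto $P(\mathcal M)$, so the running time is polynomial. The guarantees also hold at $\kappa=1$.

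> **Algorithm 1.**
> 1. Delete the loops of $\mathcal M$. Set $\mathbf y_1=\mathbf 0$ and $\gamma=1/(2\sqrt n\max_iw_i)$.
> 2. For $\ell=1,\dots,n$, draw an unbiased estimate $\widehat{\mathbf U}$ of $\mathbf U(\mathbf y_\ell)$, and let $\mathbf y_{\ell+1}$ be the projection of $\mathbf y_\ell+\gamma\widehat{\mathbf U}$ onto $P(\mathcal M)$.
> 3. Round a uniformly random one of $\mathbf y_1,\dots,\mathbf y_n$.

## 6 Examples.

### 6.1 Logarithmic Objectives.

The main examples of [1] are nonnegative combinations of terms $h(g_j)$, where $h(s)=\log(1+s)$, $g_j(\mathbf 0)=0$ and $0\le g_j\le1$. Suppose the $g_j$ have degree at most $d_0$.

Let $\hat h_L$ be the Taylor polynomial of $h$ of order $L$ at $1/2$. It satisfies $|\hat h_L'-h'|\le3^{-L}h'$ on $[0,1]$. After shifting and scaling, the estimator of [1] is thus an $(Ld_0,\frac{3^L+1}{3^L-1})$-estimator.

Since $h(s)\le s\le h(s)/\ln2$, there is also a $(d_0,1/\ln2)$-estimator. Theorem 5.2 then gives the gain $\ln2/(2ed_0^2)$. By Theorem 5.3, this is optimal for the class up to a factor $O(\log d_0)$.

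### 6.2 Continuous Greedy.

A change of algorithm is necessary. Take disjoint sets $A,B$ of size $k$, the constraint $|S|\le k$, and
$$f(S)=1-(1-|S\cap A|/k)(1-1/k)^{|S\cap B|}.$$
Then $|S|/k$ is a $(1,2)$-estimator. At every point $t\mathbf 1_B$, the largest partial derivatives of $G$ are attained on $B$. Continuous greedy may therefore return $B$, whose value tends to $1-1/e$, while $f(A)=1$.

## 7 Conclusion.

We have determined the order of the best possible improvement over $1-1/e$, both for accurate estimators and for estimators of fixed accuracy. Two questions remain open. One is the transition between these regimes. The other concerns explicitly given polynomials, where our bounds on the gain are $\Omega((\log\log d)^2/d^2)$ and $O(\log d/d^2)$.

## A Hiding an Optimal Solution

The following is a version of Vondrák's argument [6] that preserves multiplicative approximations. Fix rationals $y_1,\dots,y_m\in(0,1)$.

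**Lemma A.1.** *Let $F(\mathbf a,\mathbf b)$ be a polynomial whose first derivatives are nonnegative and whose second derivatives are nonpositive on $[0,1]^{2m}$. Suppose that $F(\mathbf 0)=0$, that $\nabla F(\mathbf 0)>\mathbf 0$, and that*
$$\partial_{a_k}F=y_k(\partial_{a_k}F+\partial_{b_k}F)\quad\text{for all }k\text{ whenever }\mathbf a=\mathbf b.\tag{5}$$
*Suppose some polynomial $\hat F$ of degree at most $d$ satisfies $F\le\hat F\le\kappa'F$ on the cube, where $\kappa'<\kappa$. Then, under Assumptions 1 and 2, no algorithm with $2^{o(N)}$ queries has a ratio above $F(\mathbf y,\mathbf y)/F(\mathbf 1,\mathbf 0)$ on partition matroids.*

*Proof.* Constants in this proof may depend on $F$ and $\mathbf y$. Write $\mathbf z=(\mathbf a,\mathbf b)$, $\bar{\mathbf x}=\mathbf y\mathbf a+(\mathbf 1-\mathbf y)\mathbf b$, $H=F(\bar{\mathbf x},\bar{\mathbf x})$ and $r=\|\mathbf a-\mathbf b\|_2$. The first and second derivatives of $H$ have the same signs as those of $F$. By (5), $F-H=O(r^2)$ and $\nabla(F-H)=O(r)$.

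Fix a small $\gamma>0$ and put $\delta=\gamma e^{-1/\gamma}$. Let $\zeta=\zeta_0(\gamma\ln(r/\delta))$, where $\zeta_0$ is a fixed smooth step from 0 to 1 on $[0,1]$. Then $\zeta=0$ for $r\le\delta$ and $\zeta=1$ for $r\ge\gamma$. Its first and second derivatives are $O(\gamma/r)$ and $O(\gamma/r^2)$.

Let $J=s(3-s)$, where $s$ is the mean of the $\bar x_k$, and put
$$F_0=H+C\gamma J,\qquad F_1=F_0+\zeta\,(F-H).$$
In the first two derivatives of $F_1$, all terms that differentiate $\zeta$ are $O(\gamma)$. For large $C$ they are dominated by the derivatives of $C\gamma J$. Hence $F_1$ has nonnegative first and nonpositive second derivatives.

Next, $|F_1-F|=O(\gamma\|\mathbf z\|_1)$, while $F(\mathbf z)\ge\max_iz_iF(\mathbf e_i)=\Omega(\|\mathbf z\|_1)$. So $F_1=(1\pm O(\gamma))F$.

Take $m$ classes of $n$ elements, with capacity $y_kn$ on class $k$. Hide a uniformly random subset of size $y_kn$ in class $k$. For a set $S$, let $a_k$ and $b_k$ be the fractions of the hidden and of the other elements of class $k$ that lie in $S$. Then $f(S)=F_1(\mathbf a,\mathbf b)$ satisfies Assumption 1. For small $\gamma$, a multiple of $\hat F$ witnesses Assumption 2.

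Fix the algorithm's random bits and run it on $F_0$, up to its query budget. This run does not depend on the hidden sets. By Hoeffding's inequality, each queried set and the output have $r>\delta$ with probability $e^{-\Omega(n)}$. With probability $1-o(1)$, the run on $f$ is therefore identical. Its output has $\bar{\mathbf x}\le\mathbf y$, and so has value at most $F(\mathbf y,\mathbf y)+O(\gamma)$. The hidden elements form an independent set of value at least $(1-O(\gamma))F(\mathbf 1,\mathbf 0)$. Letting $\gamma\to0$ completes the proof. ∎

## B Polynomial Building Blocks

Let $\mathcal C_r$ be the set of polynomials whose partial derivatives of orders $0,\dots,r$ are nonnegative on the unit cube. Write $A\preceq_rB$ if $B\pm A\in\mathcal C_r$. By the Leibniz rule, $\mathcal C_r$ is closed under sums and products, and relations $\preceq_r$ can be added and multiplied.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n\ge2$. We use the Fejér polynomial
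$$\omega(v)=\frac{1-\mathsf T_n(2v-1)}{2\tau}=\prod_{j=1}^{n-1}\Big(1-\frac\tau{\tau_j}\Big),\qquad\tau=n^2(1-v).$$
Here $\tau_j=n^2\sin^2(j\pi/n)\ge4$ and $\sum_j1/\tau_j=(n^2-1)/(3n^2)\in[1/4,1/3]$. For $v\in[0,1]$ we have $0\le\omega\le\min(1,1/\tau)$. As a function of $\tau$, $\omega$ decreases on $[0,4]$. On $[0,1]$ it is at least $2/3$ and has slope at most $-1/6$.

**Lemma B.1.** *For $0<\sigma\le1/8$ and $R,m\ge1$, there is a polynomial $\chi:[0,1]\to[0,1]$ of degree $O(mR^2/\sqrt\sigma)$ with $\chi\ge1-e^{-m}$ on $[1-\sigma,1]$ and $\chi\le e^{-m}$ on $[0,1-\sigma-\sigma/R]$.*

*Proof.* Take $n=\lfloor(2\sigma)^{-1/2}\rfloor$. The values of $\omega$ on the two intervals are separated by a gap of at least $1/(48R)$. Let $\chi(v)$ be the probability that the mean of $O(mR^2)$ independent Bernoulli$(\omega(v))$ variables exceeds the midpoint of the gap. Apply Hoeffding's inequality. ∎

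**Lemma B.2.** *For $0<\sigma\le1/8$ and $m\ge3$, there are polynomials $c$ and $\bar c$, of degrees $O(m/\sqrt\sigma)$ and $O(1/\sqrt\sigma)$, such that:*

- *$c$ and $\bar c-c$ lie in $\mathcal C_4$;*
- *$\bar c(1)=1$, and on $[0,1]$ we have $\bar c'=O(1/\sigma)$ and $\bar c-c\le1/4$;*
- *$c\le e^{-m}$ on $[0,1-2\sigma]$.*

*Proof.* Take $\omega$ with $n=\lceil\sqrt{\tau_0/\sigma}\rceil$ for a large constant $\tau_0$, and take $\chi$ from Lemma B.1 with $R=1$. Put
$$\bar c(v)=\frac1\nu\int_0^v(v-s)^3\omega(s)^5\,ds,\qquad c(v)=\frac1\nu\int_0^v(v-s)^3\omega(s)^5\chi(s)\,ds,$$
where $\nu$ makes $\bar c(1)=1$. The bounds on $\omega$ give $\nu=\Theta(n^{-8})$ and $\bar c'(1)=O(n^2)$. They also show that the range $s\le1-\sigma$ contributes $O(1/\tau_0)\le1/8$ to $\bar c(1)$. Hence $\bar c-c\le1/8+e^{-m}\le1/4$. The other claims are immediate. ∎

## C Proof of Theorem 5.1: Hardness

Let $d$ be large. For large absolute integer constants $C_0$ and $C_2$, set
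$$T=\lceil40\ln d\rceil,\quad K=\lceil\log_2T\rceil,\quad I=\lceil\log_2K\rceil,\quad D=\Big\lfloor\frac d{C_2\sqrt K}\Big\rfloor.$$
There are classes $k=1,\dots,K+I$, with scales $S_k=2^kC_0K$ and densities $y_k=S_k/D^2$. One more class, numbered 0, has density $y_0=T^6/D^2$, which is the largest.

We construct $F$ in the complemented variables $\mathbf u=\mathbf 1-\mathbf a$ and $\mathbf v=\mathbf 1-\mathbf b$. Every polynomial below has degree $O(D\sqrt K)$, which is at most $d$ for large $C_2$.

### C.1 Decay at Every Scale.

**Lemma C.1.** *There are $\Pi_0\in\mathcal C_4$ in the variables $v_1,\dots,v_{K+I}$, of degree $O(D\sqrt K)$ and with $\Pi_0(\mathbf 1)=1$, and $\xi_*\in[50K,T]$, such that $\Pi=\Pi_0\prod_{k\ge1}v_k^T$ and $\pi(\xi)=\Pi(e^{-\xi\mathbf y})$ satisfy:*

- *(a) $\pi(50K)\ge1/5$;*
- *(b) $\pi(\xi)\le e^{-2\xi}$ for $\xi_*\le\xi\le T$;*
- *(c) $y_kv_k\partial_k\Pi=O(\Pi/S_k)$ at $\mathbf v=e^{-\xi\mathbf y}$, for $0\le\xi\le\xi_*$ and $k\ge2$.*

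*Proof.* For $1\le j\le K$ and $0\le i\le I$ we define a random *test* $(j,i)$. It uses the polynomials of Lemma B.2 with $\sigma=S_jy_{j+i}$ and $m=13S_j$, evaluated at $v_{j+i}$. Thus
$$\deg c=O(D2^{-i/2}),\qquad\deg\bar c=O(D2^{-i/2}/S_j).$$
For $i=I$, replace both $c$ and $\bar c$ by $c/c(1)$.

Independently, each test draws *pass*, *copy* or *fail*, with probabilities $c$, $\bar c-c$ and $1-\bar c$. A test that draws *copy* takes the result of test $(j,i+1)$. A test whose result is a failure incurs a penalty $\ell_i$, where $\ell_0=1$ and $\ell_i=(2^iK)^{-1/2}$ for $i\ge1$. Let $Y$ be the total penalty, and put
$$\Lambda(\mathbf v)=\mathbb E\big[(1-Y)_+^5\big].$$
Note that $\Lambda(\mathbf 1)=1$.

*Degree.* Expand $\Lambda$ over the patterns of results. In the probability of a pattern, test $(j,i)$ contributes a factor $\bar c$ or $1-\bar c$ if test $(j,i+1)$ passed. Otherwise it contributes $c$ or $1-c$. The factors of the first kind have total degree $O(D)$. Those of the second kind have total degree
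$$O(KD2^{-I/2})+\sum_{\text{failed }(j,i),\ i\ge1}O(D2^{-i/2})=O\big(D\sqrt K\,(1+Y)\big).$$
Only patterns with $Y<1$ contribute, so $\deg\Lambda=O(D\sqrt K)$.

*Signs of derivatives.* Let $\alpha_{j,i}$ and $\beta_{j,i}$ indicate the draws *pass* and *copy*. The indicator of a passing result obeys $r_{j,i}=\alpha_{j,i}+\beta_{j,i}r_{j,i+1}$, with $r_{j,I}=\alpha_{j,I}$. It is therefore a polynomial in $(\alpha,\beta)$ with nonnegative coefficients. Consequently $(1-Y)_+^5$ extends to a function of $(\alpha,\beta)\ge0$ with nonnegative derivatives up to order 4.

Its expectation is affine in each pair of probabilities $(c,\bar c-c)$. A derivative in up to four of these probabilities, from distinct tests, is an expected iterated forward difference. It is therefore nonnegative. Since $c$ and $\bar c-c$ lie in $\mathcal C_4$, the chain rule gives $\Lambda\in\mathcal C_4$.

*Slopes.* Each test copies with probability at most $1/4$. Changing the draw of test $(j,i)$ thus changes $Y$, in expectation, by at most
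$$\sum_{l=0}^i4^{-l}\ell_{i-l}=O\big((2^iK)^{-1/2}+4^{-i}\big).$$
For $k=j+i$ we have $y_k\bar c'=O(2^i/S_k)$. Summing over $i\le I$ gives $y_k\partial_k\Lambda\le C_1/S_k$ on the cube, for an absolute constant $C_1\ge1$ independent of $C_0$. Hence $\Lambda(e^{-\xi\mathbf y})\ge1/2$ for $\xi\le\xi_*:=S_1/(4C_1)$.

*Decay.* For $3S_1\le\xi\le T$, choose $j$ with $3S_j\le\xi<6S_j$. At $\mathbf v=e^{-\xi\mathbf y}$, each test $(j,i)$ draws *pass* with probability at most $2e^{-13S_j}$. If none does, test $(j,0)$ fails and $Y\ge1$. So
$$\Lambda(e^{-\xi\mathbf y})\le2(I+1)e^{-13S_j}\le e^{-2\xi}.$$

Finally, take $c_*$ to be the polynomial $c$ of Lemma B.2 with $\sigma=\xi_*y_1/3$ and $m=7S_1$. It has degree $O(D)$. Put $\Pi_0=\Lambda\,c_*(v_1)/c_*(1)$. The new factor gives (b) on $[\xi_*,3S_1]$. At $\xi=50K$ it equals $1-O(K/\xi_*)\ge1/2$ for large $C_0$, while $\prod_kv_k^T=1-o(1)$. This gives (a). In (c), the logarithmic derivative $y_kv_k\partial_k\Pi/\Pi$ is at most $2C_1/S_k+Ty_k=O(1/S_k)$. ∎

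### C.2 A Switch in Class 0.

**Lemma C.2.** *There are polynomials $\chi,\Gamma$ in $v_0$, of degree $O(D)$, such that:*

- *$0\le\chi\le1$ on $[0,1]$, and $\chi\ge1-e^{-T}$ on $[1-y_0,1]$;*
- *$\chi\preceq_3\Gamma$, and $\Gamma\le d^{-19}$ on $[0,e^{-5y_0}]$;*
- *on $[0,e^{Ty_0}]$, we have $\Gamma\le T^{25}$, and the derivatives of $\Gamma$ of orders $0,\dots,4$ are nonnegative.*

*Proof.* Rescale Lemma B.1 to $[0,1+3Ty_0]$, with thresholds $1-y_0$ and $1-2y_0$ and with $m=T$. The resulting $\chi$ has degree $O(T^3/\sqrt{Ty_0})\le D$. Put
$$\Gamma(v)=T^{20}\Big[y_0^{-4}\int_0^v(v-s)^3\chi(s+2y_0)\,ds+e^{-T/2}(1+v)^3\Big].$$
Let $0\le i\le3$. On $[1-2y_0,1]$, Markov's inequality gives $|\chi^{(i)}|\le(2D^2)^i\le8T^{18}y_0^{-i}$, while $\Gamma^{(i)}\ge T^{20}y_0^{-i}/8$. On $[0,1-2y_0]$, it gives $|\chi^{(i)}|\le(4D^2)^ie^{-T}\le e^{-T/2}\le\Gamma^{(i)}$. The upper bounds on $\Gamma$ follow from $\chi(s+2y_0)\le e^{-T}$ for $s\le1-4y_0$. ∎

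### C.3 The Instance.

Define the operators
$$\mathcal E=\sum_{k\ge0}y_kv_k\partial_k,\qquad(\Phi_\xi A)(\mathbf v)=A(e^{-\xi\mathbf y}\mathbf v).$$
Since $\frac d{d\xi}\Phi_\xi=-\mathcal E\Phi_\xi$, we have
$$(\lambda-\mathcal E)\int_\alpha^\beta e^{\lambda\xi}\Phi_\xi A\,d\xi=\Big[e^{\lambda\xi}\Phi_\xi A\Big]_\alpha^\beta.\tag{6}$$
For $\xi\ge0$, the operator $\Phi_\xi$ preserves each $\mathcal C_r$. Write $A\approx B$ if $|A-B|=O(d^{-10})$ on the unit cube.

We build a polynomial $p(\mathbf v)$ that measures the value still uncovered at a symmetric point $\mathbf a=\mathbf b=\mathbf 1-\mathbf v$. Put
$$p_0=\int_2^Te^{\xi-2}\Phi_\xi\Pi\,d\xi,\qquad\Theta=\int_1^2e^{T(\xi-2)}\Phi_\xi\Pi\,d\xi.$$
By (6) and Lemma C.1(b),
$$(1-\mathcal E)p_0\approx-\Phi_2\Pi,\qquad(T-\mathcal E)\Theta\approx\Phi_2\Pi.$$
Therefore
$$(1-\mathcal E)(p_0+T\Theta)\approx-(T-1)\mathcal E\Theta.\tag{7}$$
The right side makes the uncovered value decay faster than $e^{-t}$, which would help an algorithm. We cancel it wherever $\chi$ is close to 1.

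On the box $\prod_k[0,e^{y_k}]$, the polynomial $\Theta$ is at most 1 and has nonnegative derivatives up to order 4. Define
$$\tilde\Theta(\mathbf v)=\Theta(\mathbf v'),\quad\mathbf v'=\mathbf 1+\frac{\mathbf v-\mathbf 1}{2T},\qquad Z=T^6\,\Gamma\,\tilde\Theta.$$
On $\prod_k[0,e^{Ty_k}]$, the polynomial $Z$ is at most $T^{31}$ and has nonnegative derivatives up to order 4.

For $k\ge1$, write $\Theta=v_k^T\Theta_k$ with $\Theta_k\in\mathcal C_4$. Then $\partial_k\Theta=v_k^{T-1}W_k$, where $W_k=T\Theta_k+v_k\partial_k\Theta_k\in\mathcal C_3$. Set $W_0=0$.

On the unit cube, $\mathbf v'\ge\mathbf v$ and $(v_k')^{T-1}\ge1/2$. The derivatives of $\Theta$ and $\Pi$ up to order 3, and those of $W_k$ up to order 2, are nondecreasing. It follows that
$$\Theta\preceq_3(2T)^3\tilde\Theta,\qquad W_k\preceq_22(2T)^3\partial_k\tilde\Theta,\qquad\Phi_2\Pi\preceq_32T\Theta.$$
Let $\mu=(T-1)\chi\,(T\Theta-\Phi_2\Pi)$, so that $\mu\approx(T-1)\chi\,\mathcal E\Theta$. Multiplying the last three relations by $\chi\preceq_3\Gamma$ gives
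$$\mu\preceq_3Z,\qquad T\chi\,\partial_k\Theta\preceq_2\tfrac14\partial_kZ,\qquad T\chi W_k\preceq_2\tfrac14\partial_kZ.\tag{8}$$

Now define
$$r=\int_{-T}^0e^\xi\Phi_\xi Z\,d\xi+\int_0^5e^\xi\Phi_\xi(Z-\mu)\,d\xi.$$
For $-T\le\xi\le0$ we have $\Phi_\xi Z-Z\in\mathcal C_3$. Together with (8), (6) and Lemma C.2, this gives
$$r-Z/2\in\mathcal C_3,\qquad(1-\mathcal E)r=\mu+e^5\Phi_5(Z-\mu)-e^{-T}\Phi_{-T}Z\approx\mu.\tag{9}$$

Let $Q=(1+\sum_{k\ge0}v_k)^2$, and set
$$p=p_0+T\Theta+r+d^{-3}Q\in\mathcal C_3.$$
By (7) and (9),
$$(1-\mathcal E)p=A-(T-1)(1-\chi)\mathcal E\Theta,\qquad\text{where }A\approx d^{-3}(1-\mathcal E)Q.\tag{10}$$
All derivatives of $(1-\mathcal E)Q$ of orders $0,1,2$ are at least 1 on the cube. By Markov's inequality, those of the error term are $O(d^{-6})$. Hence $A\in\mathcal C_2$. Also $A(\mathbf 1)\le d^{-2}$.

Finally, put
$$B_k=y_k(1-\chi)W_k,\qquad A_k=y_k\partial_kp-Tv_k^{T-1}B_k,$$
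$$\Psi(\mathbf u,\mathbf v)=A+\sum_{k\ge0}\big(u_kA_k+u_k^TB_k\big),$$
$$F(\mathbf a,\mathbf b)=p(\mathbf 1)-\Psi(\mathbf 1-\mathbf a,\mathbf 1-\mathbf b).$$

### C.4 Verifying the Hypotheses of Lemma A.1.

By (10), $\Psi(\mathbf v,\mathbf v)=p(\mathbf v)$. By the definition of $A_k$, $\partial_{u_k}\Psi(\mathbf v,\mathbf v)=y_k\partial_kp(\mathbf v)$. These identities give $F(\mathbf 0)=0$ and (5). They also give $\nabla F(\mathbf 0)>\mathbf 0$, because $\nabla p(\mathbf 1)>\mathbf 0$.

Next,
$$A_k/y_k=\partial_k(p_0+r+d^{-3}Q)+T\chi\,\partial_k\Theta,$$
$$(A_k+TB_k)/y_k=A_k/y_k+TW_k-T\chi W_k.$$
By (8) and (9), both lie in $\mathcal C_2$. Hence $A_k+\lambda B_k\in\mathcal C_2$ for every $\lambda\in[0,T]$. For each fixed $\mathbf u$, it follows that $\Psi$ and $\partial_{u_k}\Psi$ lie in $\mathcal C_2$ as functions of $\mathbf v$.

The only nonzero second derivatives in $\mathbf u$ alone are $T(T-1)u_k^{T-2}B_k\ge0$. So all first and second derivatives of $\Psi$ are nonnegative, and those of $F$ have the required signs. Lemma A.1 applies with $\hat F=F$, for every $\kappa>1$.

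### C.5 The Gap.

Let $\psi(t)=p(e^{-t\mathbf y})$. For $t\in[0,1]$ we have $1-\chi\le e^{-T}$ at this point, and $\mathcal E\Theta\le T+1$. So (10) gives $\psi+\psi'\ge-d^{-3}$, and hence $\psi(1)\ge p(\mathbf 1)/e-d^{-3}$. Since $p\in\mathcal C_2$ and $0\le e^{-y}-(1-y)\le y^2/2$,
$$p(\mathbf 1-\mathbf y)\ge\frac{p(\mathbf 1)}e-d^{-3}-\frac12\sum_ky_k^2\,\partial_kp(\mathbf 1).\tag{11}$$

It remains to bound the last sum. Lemma C.1(a) gives $p(\mathbf 1)\ge p_0(\mathbf 1)\ge T^{50}$. For $k\ge2$, split the integral defining $p_0$ at $\xi_*$. Parts (c) and (b), with an integration by parts, give
$$y_k\partial_kp_0(\mathbf 1)\le O\big(p_0(\mathbf 1)/S_k\big)+\int_{\xi_*}^Te^\xi(-\pi'(\xi))\,d\xi\le O\big(p_0(\mathbf 1)/S_k\big)+1.$$
For $k=1$, we have $y_1\partial_1p_0(\mathbf 1)\le\mathcal Ep_0(\mathbf 1)\le p_0(\mathbf 1)+1$ and $y_1=O(K/D^2)$. For the rest of $p$, (9) gives $\mathcal E(p-p_0)(\mathbf 1)\le T^{33}$.

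Multiplying these bounds by the densities and summing,
$$\sum_ky_k^2\,\partial_kp(\mathbf 1)\le O(K/D^2)\,p(\mathbf 1)+T^{40}/D^2=O(K/D^2)\,p(\mathbf 1).$$
With (11), we conclude that
$$\frac{F(\mathbf y,\mathbf y)}{F(\mathbf 1,\mathbf 0)}=\frac{p(\mathbf 1)-p(\mathbf 1-\mathbf y)}{p(\mathbf 1)-A(\mathbf 1)}\le1-\frac1e+O\Big(\frac K{D^2}\Big)=1-\frac1e+O\Big(\frac{K^2}{d^2}\Big).$$
Since $K=O(\log\log d)$, the hardness follows. ∎

## D Proof of Theorem 5.1: Algorithm

### D.1 A Pointwise Criterion.

It suffices to find a field $\mathbf U$ such that
$$G(\mathbf y)+\langle\mathbf o-\mathbf y,\mathbf U(\mathbf y)\rangle\ge\alpha f(O)\quad\text{for all }\mathbf y\in P(\mathcal M).\tag{12}$$
Each coordinate of our fields is a nonnegative mixture of marginal values, of total weight at most 2. Sampling gives unbiased estimates with coordinates in $[0,2\max_iw_i]$, and $\max_iw_i\le f(O)$. The regret bound for online gradient ascent [14] then gives
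$$\frac1n\sum_{\ell\le n}\mathbb E\langle\mathbf o-\mathbf y_\ell,\mathbf U(\mathbf y_\ell)\rangle\le\frac{2Nf(O)}{\sqrt n}.$$
So Alg. 1 has ratio $\alpha-2N/\sqrt n$. Our fields are linear in $f$, so we may assume $f(O)=1$ when proving (12).

### D.2 The Basic Field.

For $u\ge0$, let $\mathbf x(u)=(\mathbf 1-(\mathbf 1-\mathbf y)e^{u\mathbf y})_+$. Let $V_u=V$ for $u\le1$, and $V_u=\{i:x_i(u)>0\}$ for $u>1$. For almost every $u$, the derivative $-\dot x_i$ equals $y_i(1-x_i)$ if $i\in V_u$, and 0 otherwise.

We have $\mathbf x(0)=\mathbf y$ and $\mathbf x(1)\ge\mathbf y^2/2$. By concavity, $\mathbf x(u)\ge(1-u)\mathbf y$ for $u\le1$.

For $H\in\{1,\infty\}$, define
$$W_i^H(\mathbf y)=\int_0^He^{-u}\,\mathbb 1[i\in V_u]\,(1-x_i(u))\,\partial_iG(\mathbf x(u))\,du.$$
Then $\langle\mathbf y,\mathbf W^H\rangle=-\int_0^He^{-u}\frac d{du}G(\mathbf x(u))\,du$. Integrating by parts, and bounding $\langle\mathbf o,\mathbf W^H\rangle$ by (1), we obtain
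$$G(\mathbf y)+\langle\mathbf o-\mathbf y,\mathbf W^H\rangle\ge\int_0^He^{-u}G(\mathbf x(u)\vee\mathbf 1_{O\cap V_u})\,du+e^{-H}G(\mathbf x(H)).\tag{13}$$
The last term is 0 when $H=\infty$.

### D.3 Adding One Field per Scale.

Let $\mathcal T$ be the set of powers of two in $[8,\ln d]$. In this appendix, $K=|\mathcal T|=\Theta(\log\log d)$ and $\eta=10^{-8}K^2/d^2$. Put
$$\beta=G(\mathbf y\vee\mathbf o)-1,\qquad R(\mathbf z)=G(\mathbf z\vee\mathbf o)-G(\mathbf z),\qquad R_t=R(\mathbf 1-e^{-t\mathbf y}).$$
For $t\in\mathcal T$, define
$$Z_i^t(\mathbf y)=\int_0^te^{s-t}e^{-sy_i}\,\partial_iG(\mathbf 1-e^{-s\mathbf y})\,ds.$$
Integration by parts, followed by (1) and (2), gives
$$\langle\mathbf o-\mathbf y,\mathbf Z^t\rangle\ge1-e^{-t}-G(\mathbf 1-e^{-t\mathbf y})\ge R_t-t\beta-e^{-t}.$$

We use the field $\mathbf U=\mathbf W^1+\eta\sum_te^{t/2}\mathbf Z^t$. By (2), $G(\mathbf x(u)\vee\mathbf o)\ge1+(1-u)\beta$ for $u\le1$. Also $\int_0^1e^{-u}(1-u)\,du=1/e$ and $\sum_te^{-t/2}\le1/2$, and for large $d$ we have $\eta\sum_tte^{t/2}\le1/(2e)$. By (13), the left side of (12) is therefore at least
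$$1-\frac1e-\frac\eta2+\Big[\frac\beta{2e}+\frac{G(\mathbf y^2/2)}e+\eta\sum_te^{t/2}R_t\Big].$$
We show that the bracket is at least $\eta$, which proves (12) with $\alpha=1-1/e+\eta/2$.

Suppose it is not, and put $\lambda=3\eta$. All terms of the bracket are nonnegative, so
$$\beta\le2\lambda,\qquad G(\mathbf y^2/2)\le\lambda,\qquad R_t\le e^{-t/2}\quad(t\in\mathcal T).$$
Consider the line segment
$$z_i(s)=1-e^{-y_i^2/(4\lambda)}\big(1-s\min(1,y_i/\lambda)\big),\qquad0\le s\le1.$$
It has three properties.

1. Since $\mathbf z(0)\le\mathbf y^2/(4\lambda)$, inequality (2) gives $G(\mathbf z(0))\le1/2$. Hence $R(\mathbf z(0))\ge1/2$.
2. If $s\ge\lambda t^2$, then $y_i^2/(4\lambda)+s\min(1,y_i/\lambda)\ge ty_i$. For $y_i\ge\lambda$ this is the AM–GM inequality, and otherwise it follows from $t^2\ge t$. Hence $\mathbf z(s)\ge\mathbf 1-e^{-t\mathbf y}$ and $R(\mathbf z(s))\le e^{-t/2}$.
3. Since $\mathbf z(s)\le2\mathbf y/\lambda$, inequality (2) gives $G(\mathbf z(s)\vee\mathbf o)\le5$.

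Let $\hat R(s)=\hat f(\mathbf z(s)\vee\mathbf o)-\hat f(\mathbf z(s))$. As $\mathbf o$ is binary, this is a polynomial in $s$ of degree at most $d$. By property 3 and $\kappa\le1+1/d$, it is within $5/d$ of $R(\mathbf z(s))$. Note that $5/d\le e^{-t/2}$ for all $t\in\mathcal T$.

The trigonometric polynomial $g(\theta)=\frac12\hat R(\sin^2(\theta/2))$ has degree at most $d$. It satisfies $|g|\le1$ on $\mathbb R$ and $g(0)\ge1/6$. By property 2,
$$|g(\theta)|\le e^{-t/2}\quad\text{for }\pi t\sqrt\lambda\le\theta\le2\pi t\sqrt\lambda,\quad t\in\mathcal T.$$
Put $\delta=1/(20d)$. For large $d$, these $K$ intervals lie in $[\delta,\pi]$, and their interiors are disjoint.

Bernstein's inequality $|g^{(j)}|\le d^j$ gives $|g(\mathrm i\delta)|\ge1/6-(e^{1/20}-1)\ge0.11$. The function $e^{\mathrm id\theta}g(\theta)$ is bounded and analytic in the upper half-plane. The logarithm of its modulus is therefore at most its Poisson integral [15]:
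$$-3\le\ln|g(\mathrm i\delta)|-d\delta\le\frac1\pi\int_{\mathbb R}\frac{\delta\,\ln|g(\theta)|}{\delta^2+\theta^2}\,d\theta\le-\frac{K\delta}{8\pi^2\sqrt\lambda}.$$
The last step keeps only the $K$ intervals, on which $\delta^2+\theta^2\le2\theta^2$. Thus
$$\lambda\ge\frac{K^2}{(480\pi^2d)^2}>4\cdot10^{-8}\,\frac{K^2}{d^2},$$
contradicting $\lambda=3\eta$. ∎

## E Proof of Theorem 5.2

**Algorithm.** Assume (4), normalize $f(O)=1$, and put $\sigma=1/(2\Delta)$. We bound the right side of (13) for $H=\infty$.

For $u\le1$, apply (3) to $(1-u)\mathbf y$. Use (4) for thresholds below $(1-u)\sigma$, and the bound $f(O)=1$ for the others. This gives
$$G(\mathbf x(u)\vee\mathbf o)\ge1+(1-u)\Big(\frac1\Delta\sum_iw_i\min(y_i,\sigma)-\sigma\Big).$$

For $u>1$, order $O$ and let $c_i\le w_i$ be the successive marginal values of its elements. Then $\sum_{i\in O}c_i=1$ and $f(O\cap V_u)\ge\sum_{i\in O\cap V_u}c_i$. For $y_i>0$,
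$$\int_1^\infty e^{-u}\,\mathbb 1[i\in V_u]\,du=\frac1e-(1-y_i)^{1/y_i}\ge\frac{y_i}{2e}.$$
The inequality follows by comparing the power series of $1+\ln(1-y)/y$ and $\ln(1-y/2)$.

Take $U_i=W_i^\infty+\frac{w_i}{e\Delta}\min(1,\sigma/y_i)$, where the minimum is 1 if $y_i=0$. The sums $\sum_iw_i\min(y_i,\sigma)$ cancel, and the left side of (12) is at least
$$1-\frac1e+\frac1e\sum_{i\in O}c_i\Big(\frac{y_i}2+2\sigma\min\Big(1,\frac\sigma{y_i}\Big)-\sigma\Big).$$
Each expression in parentheses is at least $\sigma$. This is clear if $y_i\le\sigma$, and follows from AM–GM otherwise. So (12) holds with $\alpha=1-1/e+1/(2e\Delta)$.

**Hardness.** For an integer $q\ge2$, let $\tau=\mathsf T_d\big(\frac{q+1}{q-1}\big)\ge1+\frac{2d^2}{q-1}$, and put
$$\psi(x)=\frac1{\tau-1}\Big(\tau-\mathsf T_d\Big(\frac{q+1-2x}{q-1}\Big)\Big).\tag{14}$$
Then $\psi(0)=0$, and $1\le\psi\le\kappa':=1+(q-1)/d^2$ on $[1,q]$. Choose $q=\lceil(\kappa-1)d^2\rceil$, so that $\kappa'<\kappa$.

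Apply Lemma A.1 with one class, $y=1/q$, and the standard instance $F=1-(1-a)(1-b)^{q-1}$. For $\hat F$, take the expectation of $\psi(\mathrm{Ber}(a)+\mathrm{Bin}(q-1,b))$, a polynomial of degree at most $d$. We obtain
$$\rho(d,\kappa)\le1-\Big(1-\frac1q\Big)^q\le1-\frac1e+\frac1{2e(q-1)}.\qquad∎$$

## F Proof of Theorem 5.3

We use Chan's theorem [16]. Let $k\ge3$, let $\mathbb A$ be a finite abelian group, and let $\mathcal L\le\mathbb A^k$ be a proper subgroup whose uniform distribution has uniform, pairwise independent coordinates. An instance has $k$ disjoint groups of $\mathbb A$-valued variables. Each constraint names one variable from each group and a shift $\mathbf b$, and requires the assigned values $\mathbf s$ to satisfy $\mathbf s-\mathbf b\in\mathcal L$. For every $\varepsilon>0$, it is NP-hard to distinguish instances of value at least $1-\varepsilon$ from instances of value at most $|\mathcal L|/|\mathbb A|^k+\varepsilon$.

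Take a prime $q$, $\mathbb A=\mathbb F_q$ and $k=q+1$. Let $\mathcal L=\{(\langle\alpha,z\rangle)_z:\alpha\in\mathbb F_q^2\}$, where $z$ ranges over one nonzero point from each line through the origin. Its coordinates are uniform and pairwise independent, and every vector in $\mathcal L$ has a zero coordinate.

The ground set consists of the pairs (variable, value), and the matroid allows one pair per variable. By monotonicity we need only consider full assignments. For each constraint and each $\mathbf c\in\mathcal L$, create an item covered by the $q+1$ pairs that agree with $\mathbf b+\mathbf c$. Let $f_0$ be the probability that the item of a random constraint and a uniform $\mathbf c$ is covered.

In the first case, some assignment has $f_0\ge1-\varepsilon$. In the second case, fix any assignment. Adding a constant to each group of variables shows that $\mathbf s-\mathbf b$ lies in any given coset of $\mathcal L$ with probability at most $|\mathcal L|/q^k+\varepsilon$. So $\mathbf s-\mathbf b-\mathbf c$ takes each value with probability at most $q^{-k}+\varepsilon$. For small $\varepsilon$,
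$$f_0\le1-(1-1/q)^{q+1}+q^k\varepsilon\le1-1/e+O(1/q).$$

For part 1, choose a prime $q$ between $(\kappa-1)d^2/3$ and $(\kappa-1)d^2$. Apply (14), with $q+1$ in place of $q$, to the number of chosen pairs that cover each item. Averaging over the items gives an explicit $(d,\kappa)$-estimator of $f_0$.

For part 2, the small-error approximation of OR in [9] gives, after symmetrization, a univariate polynomial $R$ of degree $O(\sqrt{q\log q})$ with $R(0)=1$ and $|R(j)|\le q^{-2}$ for $j=1,\dots,q+1$. On $\{0,\dots,q+1\}$, define
$$\psi(x)=\sum_{j=0}^qR(j)^2\min(x,j+1).$$
This function is nondecreasing and concave, with $\psi(0)=0$ and $1\le\psi(x)\le1+1/q$ for $x\ge1$. Its second difference is $-R(x)^2$, so it agrees with a polynomial of degree $O(\sqrt{q\log q})$. Choose $q=\Theta(d^2/\log d)$ so that this degree is at most $d$.

For item $j$, let $g_j$ be $\psi/(1+1/q)$ applied to the number of chosen pairs that cover it. Then $g_j$ is monotone and submodular, with values in $[0,1]$. Both $g_j$ and $\log(1+g_j)/\log2$ are within a factor $1-O(1/q)$ of the indicator that item $j$ is covered. The gap $1-1/e+O(1/q)$ therefore holds for both objectives. ∎
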